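# Conditional lower bounds for the cluster problem with arbitrary relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Tighter relaxations mitigate the cluster problem in continuous global optimization. Limits on this remedy are established for algorithms that may read a factorable representation of the objective and are given a valid αBB parameter $\alpha$. Let $\lambda$ measure the quadratic growth at the minimizer, let $\alpha/\lambda$ be nonincreasing in the dimension $n$, and set $N=(1+2\alpha/\lambda)^{n/2}$. Up to polynomial factors, $N$ convex relaxations certify the minimizer. If $\alpha/\lambda\gg(\ln n)/n$ and the randomized strong exponential time hypothesis holds, no algorithm always succeeds with the work of $N^{1-\eta}$ function evaluations, for any fixed $\eta>0$. The hard instances are representations of $\frac{\lambda}{2}\|x\|^2$ of length about $N$. For representations of polynomial length, certification is NP-hard under randomized reductions once $\alpha/\lambda\ge n^{-1/2+\eta}$. In that range, the convergence order pre-factor $\alpha n/4$ of αBB is asymptotically optimal in the worst case among all polynomial-time relaxations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

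**Keywords** Cluster problem · Global optimization · Convex relaxations · Computational complexity · List decoding

**Mathematics Subject Classification** 65K05 · 68Q17 · 90C26 · 90C60

## 1 Introduction

A branch-and-bound algorithm often finds a global minimizer early and then spends most of its effort excluding the points around it. Du and Kearfott [7] named this the *cluster problem* and related it to the convergence order of the bounds. Neumaier [20] observed that second-order bounds can still leave exponentially many boxes in the dimension $n$. Wechsung, Schaber and Barton [23] identified the role of the pre-factor $K$ in the error bound $Kw(X)^2$, where $w(X)$ is the width of the box $X$. If $\lambda$ is the smallest eigenvalue of the Hessian at the minimizer, their estimate of the number of boxes is polynomial in $n$ for $K\le 9\lambda/4$. For αBB relaxations [1] they proved $K\le\alpha n/4$, which gives the sufficient condition $\alpha\le9\lambda/n$. Kannan and Barton [16] extended the analysis to constrained problems.

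These results leave open whether the factor $n$ is a defect of αBB that a better relaxation could remove. Lower bounds for black-box functions are classical [19], and Brieden et al. [5] settled the closely related oracle problem of estimating the radius of a convex body. Such bounds do not apply to interval arithmetic or McCormick relaxations [18], which read the formula for the objective. The closest results for explicit inputs concern the inapproximability of quadratic forms and norms [4, 6, 12]. Their gaps are constant or subpolynomial in $n$, which is far from the scale $\alpha/\lambda\approx1/n$.

Here, lower bounds are proved for algorithms that see the whole formula and may rely on $\alpha$. They are conditional on standard complexity hypotheses and are worst-case over the representations of the single function $\frac\lambda2\|x\|^2$. When work is measured in multiples of the cost of one function evaluation, it is shown that the condition $\alpha=O(\lambda/n)$ can be relaxed by a factor $\ln n$ and no further. For $\alpha/\lambda\ge n^{-1/2+\eta}$, all polynomial-time algorithms are excluded, and the pre-factor $\alpha n/4$ is shown to be asymptotically optimal, including its constant.

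The proofs connect the cluster problem with list decoding. Encoding witnesses by list-decodable codes goes back to Kumar and Sivakumar [17], and the division of the variables in Theorem 2 follows Williams [24]. Lemma 4 adapts the decoding of concatenated codes by Guruswami and Sudan [14] to Euclidean errors.

## 2 Analysis of the cluster problem for arbitrary algorithms

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $t_+=\max\{t,0\}$.

**Assumption 1** Let $C=[-1,1]^n$ and let $\lambda>0$ be a fixed rational number. Let $\alpha=\alpha(n)>0$ be rational, nonincreasing in $n$, and computable in time polynomial in $n$. Set

$$\kappa=\frac{2\alpha}{\lambda},\qquad N=(1+\kappa)^{n/2},\qquad f_0(x)=\frac\lambda2\|x\|^2 .$$

In particular, $\kappa$ is bounded. Assumption 1 is in force for the rest of the paper, and $n$ is always taken sufficiently large. In the proofs and lemmas, objective values are multiplied by $2/\lambda$, so that $\lambda=2$, $\alpha=\kappa$ and $f_0(x)=\|x\|^2$.

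**Definition 1** A function $f:\mathbb R^n\to\mathbb R$ is *admissible* if it is twice continuously differentiable and $\nabla^2f\succeq-2\alpha I$ everywhere.

A *code list* for $f$ is a sequence of factors ending with $f$. Each factor is a variable, a rational constant, or the result of applying $+$, $-$, $\times$, $\max$ or $\sqrt{\ }$ to earlier factors. Its *length* $S\ge n$ is the number of bits that encode it. It is *stable* if, for every $x\in[-2,2]^n$ and $b\ge1$, interval arithmetic with $b+n$ binary digits before and after the point encloses $f(x)$ in an interval of width at most $2^{-b}$.

Admissibility says that $\alpha$ is a valid αBB parameter. Stability ensures that an evaluation costs $S(n+b)^{O(1)}$ bit operations, so the difficulties found below are not numerical ones.

**Definition 2** Consider a possibly randomized algorithm that receives a code list for $f$, the numbers $\alpha$ and $\lambda$, the tolerance $\varepsilon=\lambda n^{-2}$ and the incumbent $x^*=0$, and returns a number $LBD$.

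(a) It is *valid* if, whenever $f$ is admissible, it returns $LBD>\min_Cf$ with probability at most $1/3$.

(b) It *resolves the cluster in time* $t(n,S)$ if, for all large $n$ and every stable code list of length $S$ for $f_0$, it returns $LBD\ge-\varepsilon$ within time $t(n,S)$ with probability at least $2/3$.

Note that nothing is assumed about relaxations, branching or domain reduction. As in [23], work is measured when the incumbent is already optimal, but the algorithm has to prove this optimality. It may trust $\alpha$ without checking it.

The hypotheses of Impagliazzo and Paturi [15] are used in their randomized forms, for algorithms with error probability at most $1/3$ and formulas with $m$ variables.

- ETH: for some $c>0$, 3-SAT cannot be decided in time $O(2^{cm})$.
- SETH: for every $c<1$ there is an $r$ such that $r$-SAT cannot be decided in time $O(2^{cm})$.

### 2.1 An upper bound on the number of relaxations

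First, a benchmark for the lower bounds is given. It combines overlapping balls, used for branch-and-bound in [10], with the random covering argument of Rogers [21]. For a ball $B$ with center $c$ and radius $R$, let

$$f_B^{cv}(x)=f(x)+\alpha\left(\|x-c\|^2-R^2\right).$$

If $f$ is admissible, then $f_B^{cv}$ is convex and underestimates $f$ on $B$.

**Theorem 1** *Let $x^*\in C$, $\varepsilon>0$ and $n\ge16(1+\kappa)$. There is a random family $\mathcal B$ of*

$$O\left(Nn^3\ln n\,\ln(2+\alpha n/\varepsilon)\right)$$

*balls, independent of $f$, that covers $C$ with probability at least $1-2^{-n}$. When it does, $LBD=\min_{B\in\mathcal B}\min_Cf_B^{cv}$ is a lower bound on $\min_C f$ for every admissible $f$. If $f(x)\ge f(x^*)+\frac\lambda2\|x-x^*\|^2$ on $C$, then $LBD\ge f(x^*)-\varepsilon$.*

*Proof* Translate $x^*$ to the origin and set $\rho^2=\kappa/(1+\kappa)$. Draw $J=\lceil3n^2N\ln(6n^2)\rceil$ independent uniform unit vectors $u_j$. Let $\mathcal B$ consist of the ball of radius $\sqrt{\varepsilon/\kappa}$ about the origin and the balls with centers $t_iu_j/\rho$ and radii $t_i/\sqrt\kappa$. Here $t_i=2\sqrt n(1-1/n)^i$, and $i\ge0$ runs over the indices with $t_i>\sqrt{\varepsilon/\kappa}$. The number of balls is as claimed.

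Under the growth condition, the central ball gives a bound of at least $f(x^*)-\varepsilon$. Every other ball satisfies $R^2=\|c\|^2/(1+\kappa)$, so on $C$

$$f_B^{cv}(x)-f(x^*)\ge\|x\|^2+\kappa\|x-c\|^2-\kappa R^2\ge\frac{\kappa}{1+\kappa}\|c\|^2-\kappa R^2=0 .$$

It remains to prove the covering property, which implies $LBD\le\min_Cf$. A point of $C$ outside the central ball has the form $\theta t_ie$ with $\|e\|=1$ and $1-1/n\le\theta\le1$. It lies in the ball indexed by $(i,j)$ exactly when $e^{\mathrm T}u_j\ge\rho(1+\theta^2)/(2\theta)$. The right-hand side is at most $\rho+n^{-2}$.

Take an $n^{-2}$-net of the unit sphere with at most $(3n^2)^n$ points. It suffices that, for each net point $e$, the cap $\{u:e^{\mathrm T}u\ge\rho+2n^{-2}\}$ contains some $u_j$. The radius $s$ of the base of this cap satisfies

$$s^2\ge\frac1{1+\kappa}-\frac8{n^2}\ge\frac{1-1/(2n)}{1+\kappa}.$$

The area of the cap is at least that of its base. The area of the sphere is at most $2n$ times the volume of the unit ball in $\mathbb R^{n-1}$. Hence the cap has probability at least $s^{n}/(2n)\ge1/(3nN)$. Some cap is therefore missed with probability at most $(3n^2)^ne^{-J/(3nN)}\le2^{-n}$. □

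### 2.2 Hiding a second minimum in a code list

Without a curvature bound, it is easy to hide a narrow well in a formula. An admissible function cannot have a narrow well. Indeed, if it agrees with $f_0$ to first order at $y$, then

$$f(v)\ge\|y\|^2+2y^{\mathrm T}(v-y)-\kappa\|v-y\|^2=\|v\|^2-(1+\kappa)\|v-y\|^2 .$$

A negative value at $v$ must thus be visible throughout the ball of radius $\|v\|/\sqrt{1+\kappa}$ about $v$. For small $\kappa$, this ball almost touches the origin. The code list must recognize all of it without revealing $v$, which is a decoding problem.

Let $\tau=n^{-3}$, and let $R\in[3\tau,n]$ be a rational number with $O(\ln n)$ digits. Define

$$\psi(t)=\frac{t_+^3-(t-\tau)_+^3}{3\tau},\qquad h_v(x)=\psi\left(R-\tau-\sqrt{\|x-v\|^2+\tau^2}\right).$$

**Lemma 1** *The function $h_v$ is nonnegative and vanishes unless $\|x-v\|<R-\tau$. The function $f_v=f_0-(1+\kappa)h_v$ is admissible, and*

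$$f_v(v)\le\|v\|^2-(1+\kappa)(R-3\tau)^2. \tag{1}$$

*Proof* Since $\psi(t)=\frac1\tau\int_0^\tau(t-u)_+^2\,du$, it follows that $(t-\tau)_+^2\le\psi(t)\le t_+^2$. This gives the first claim and (1). Moreover, $\psi$ is twice continuously differentiable, with $\psi'\ge0$ and $0\le\psi''\le2$. Its argument $g(x)$ in $h_v$ is smooth and concave, with $\|\nabla g\|\le1$. Therefore

$$\nabla^2h_v=\psi''(g)\nabla g\nabla g^{\mathrm T}+\psi'(g)\nabla^2g\preceq2I,$$

and $\nabla^2f_v\succeq-2\kappa I$. □

Let $\mu=\tau/(n(n+1))$ and $G=(\mu\mathbb Z\cap[-3n,3n])^n$.

**Definition 3** A *code* with $k$ message bits consists of points $v_z\in C$, $z\in\{0,1\}^k$, with a common denominator $n^{O(1)}$, and a Boolean circuit called the *decoder*. The decoder maps each $y\in G$ to a list of $L$ pairs of the form $(z,v_z)$, with repetitions allowed. The code has *radius* $R$ if, for every $y\in G$, the list contains all pairs with $\|y-v_z\|\le R$.

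**Lemma 2** *Consider a code whose decoder has size $S_0$, and a Boolean circuit $P:\{0,1\}^k\to\{0,1\}$ of size $S_1$, where $S_0,S_1,L\le2^{O(n)}$. In time $n^{O(1)}(S_0+LS_1)$, a stable code list can be written for a function $f$ with the following properties.*

*(a) If $P$ accepts no message, then $f=f_0$ on $\mathbb R^n$.*

*(b) If $P$ accepts exactly one message $z$ and the code has radius $R$, then $f=f_{v_z}$ on $\mathbb R^n$.*

*Proof* Minima and absolute values can be expressed through maxima. Write $\operatorname{sat}(t)=\min\{1,t_+\}$. For $s=0,\dots,n$, let $T_s$ be the set of points $j\mu\in[-3n,3n]$ with $j\equiv s \pmod{n+1}$. For $1\le i\le n$ and $t\in T_s$, introduce the factors

$$\beta_{s,i,t}=\operatorname{sat}\left(\frac4\mu(x_i-t)\right),\qquad \chi_s=\operatorname{sat}\left(\frac4\mu\min_{i,\;t\in T_s}|x_i-t|-1\right).$$

If $\chi_s>0$, then each $\beta_{s,i,t}$ equals the indicator of $x_i>t$. Also, $\chi_s<1$ requires some $x_i$ to be at distance less than $\mu/2$ from $T_s$. Each of the $n$ coordinates has this property for at most one $s$. Hence, for every $x$, at least one of the $n+1$ factors $\chi_s$ equals $1$.

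For each $s$, feed the $\beta_{s,i,t}$ into the following Boolean circuit. It forms $y\in G$ by taking $y_i$ to be the largest $t\in T_s$ whose bit is $1$, or $\min T_s$ if there is none. It then decodes $y$ and applies $P$ to each listed message. If $\chi_s>0$ and $\|x\|_\infty\le2n$, then $|x_i-y_i|\le\tau/n$ for all $i$, so $\|x-y\|\le\tau$.

Replace the gates NOT, AND and OR by $1-u$, $\min$ and $\max$. For $l=1,\dots,L$, this yields a factor $p_{s,l}\in[0,1]$ and a vector $v_{s,l}$, assembled affinely from the output wires. Whenever $\chi_s>0$, these are the value of $P$ and the code point for the $l$th entry of the list. Define

$$f(x)=\|x\|^2-(1+\kappa)\max_{s,l}\ \chi_s\,p_{s,l}\,h_{v_{s,l}}(x). \tag{2}$$

In case (a), every term of the maximum is zero. In case (b), write $v=v_z$. Every term is either zero or $\chi_sh_v(x)$, and so lies in $[0,h_v(x)]$. If $h_v(x)>0$, then $\|x-v\|<R-\tau$ and $\|x\|_\infty\le2n$. For an index $s$ with $\chi_s=1$, it follows that $\|y-v\|\le R$. The pair $(z,v)$ is then listed, and its term equals $h_v(x)$. This proves (b).

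The bound on the time follows from the construction. On $[-2,2]^n$, all factors have magnitude $n^{O(1)}$. The simulated gates and the maxima do not increase the largest interval width. The remaining operations form a bounded number of stages, each of which increases it by a factor $n^{O(1)}$, because the arguments of the square roots are at least $\tau^2$. Since $n^{O(1)}\le2^n$ for large $n$, the code list is stable. □

The isolation lemma of Valiant and Vazirani [22] is needed next, in the form of [3, Sect. 17.4]. Given a formula in $m$ variables, at most $m+1$ random affine equations modulo $2$ can be added in polynomial time so that a satisfiable formula is left with exactly one solution with probability at least $1/(8m)$.

**Lemma 3** *Suppose that a valid algorithm resolves the cluster in time $t(n,S)$, where $t$ is an explicit bound that is nondecreasing in $S$. Suppose that a randomized procedure produces, in time $S_0\le 2^{O(n)}$, a code that has radius $R$ with probability at least $1/2$ and satisfies*

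$$\|v_z\|^2-(1+\kappa)(R-3\tau)^2\le-\frac1n\qquad\text{for all }z. \tag{3}$$

*Then, for each fixed $r$, an instance of $r$-SAT with $m=O(n)$ variables can be decided in randomized time $m^{O(1)}(S+t(n,S))$, where*

$$S=n^{O(1)}\left(S_0+L\,2^{(m-k)_+}\right).$$

*Proof* One trial proceeds as follows. Generate the code and apply the isolation lemma. If $k\le m$, let $P$ accept $z$ when it extends to a solution, which is checked by trying all $2^{m-k}$ extensions. If $k>m$, let $P$ accept the solutions padded with zeros. Write the code list of Lemma 2, whose length is at most $S$. Run the algorithm $O(\ln m)$ times, stopping each run after $t(n,S)$ steps. The trial *passes* if most runs return $LBD\ge-\varepsilon$.

If the formula is unsatisfiable, then $f=f_0$, whether or not the code has radius $R$. The trial then passes with probability at least $1-m^{-2}$.

If the formula is satisfiable, case (b) of Lemma 2 occurs with probability at least $1/(16m)$. In that case $f$ is admissible, and $\min_Cf\le-1/n<-\varepsilon$ by (1) and (3). By validity, the trial then fails with probability at least $1-m^{-2}$.

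Perform $64m$ independent trials, and report satisfiability if any of them fails. For large $m$, the error probability is below $1/3$. □

### 2.3 Lower bounds on the work

Two cases are distinguished, according to whether the code is decoded by exhaustive search or in polynomial time.

#### 2.3.1 Case 1: Long code lists

Choose $R_n$, with $O(\ln n)$ digits, so that

$$1+\frac1n\le R_n\sqrt{1+\kappa}\le1+\frac2n. \tag{4}$$

Then $\sqrt{1+\kappa}\,(R_n-3\tau)\ge1+1/(2n)$. Every code in the unit ball therefore satisfies (3) with $R=R_n$.

**Theorem 2** *Suppose that Assumption 1 and SETH hold and that $\kappa n/\ln n\to\infty$. Let $a,b\ge0$ satisfy $a+b<2$. Then no valid algorithm resolves the cluster in time $n^{O(1)}N^aS^b$. In particular, time $n^{O(1)}N^{1-\eta}S$ is impossible for every $\eta>0$.*

*Proof* Given an instance of $r$-SAT with $m$ variables, let $n$ be the smallest dimension with $N(n)\ge32\cdot2^{m/2}$. As $\kappa$ is bounded, $m=O(n)$. As $\kappa$ is nonincreasing, $\ln N(n)\le\frac n{n-1}\ln N(n-1)$. Hence $N=2^{m/2+o(m)}$. The hypothesis on $\kappa$ gives $\ln n=o(\ln N)$, so $n=2^{o(m)}$.

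Set $k=\lceil m/2\rceil$, so that $2^k\le N/16$. Draw the points $v_z$ independently and uniformly from the points of $n^{-3}\mathbb Z^n$ in the unit ball. Up to negligible error, each draw takes polynomial time, by dynamic programming over sums of squares. Comparing lattice point counts with volumes and using (4) shows that, for fixed $y$,

$$\Pr\left[\|y-v_z\|\le R_n\right]\le\left(\frac{R_n+n^{-2}}{1-n^{-2}}\right)^n\le2R_n^n\le\frac{2e^2}{N}<\frac{16}{N}.$$

The expected number of code points within distance $R_n$ of $y$ is thus at most $1$. There are $L$ or more of them with probability at most $1/L!$. Take $L=n^2$. Since $|G|\le n^{7n}$, with probability $1-o(1)$ this happens for no $y\in G$.

The decoder compares $y$ with every code point and keeps the first $L$ that lie within distance $R_n$, padding the list with a fixed pair. It can be built in time $2^kn^{O(1)}$. Lemma 3 applies with $S=2^{m/2+o(m)}$. An algorithm with the stated running time would therefore decide $r$-SAT in time

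$$2^{\max\{1,\,a+b\}\,m/2+o(m)}$$

for every fixed $r$, which contradicts SETH. □

#### 2.3.2 Case 2: Code lists of polynomial length

The weighted decoding theorem of Guruswami and Sudan [13] will be used. Let distinct pairs $(\xi_i,a_i)\in\mathbb F_q^2$ carry nonnegative integer weights $w_i$. Let $1\le d<q$ and $t>(d\sum_iw_i^2)^{1/2}$ be integers. Then all polynomials $p$ of degree at most $d$ with $\sum_{i:\,p(\xi_i)=a_i}w_i\ge t$ can be listed deterministically in time polynomial in $q$ and $\sum_iw_i$.

**Lemma 4** *Suppose that $\kappa^2n/\ln n\to\infty$, and fix a rational $\gamma\in(0,1)$. There are a constant $c_1>0$ and a randomized polynomial-time construction of a number $R$ and a code with $k\ge c_1\kappa^2n$ message bits. The code has radius $R$ with probability at least $1/2$, and for all $z$,*

$$R<\|v_z\|,\qquad\|v_z\|^2-(1+\kappa)(R-3\tau)^2<-(1-\gamma)\kappa n. \tag{5}$$

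*Proof* Let $q\in[n,2n)$ be a power of two, and set

$$\rho^2=\frac{\gamma\kappa}{2(1+\kappa)},\quad n_0=\left\lceil\frac{192\ln q}{\rho^2}\right\rceil,\quad n_1=\left\lfloor\frac n{n_0}\right\rfloor,\quad d=\left\lfloor\frac{\rho^2n_1}{600}\right\rfloor,\quad \nu=n_0n_1 .$$

Since $\rho^4n/\ln n\to\infty$, it follows that $\nu=(1-o(1))n$ and $d\to\infty$.

Fix distinct $\xi_1,\dots,\xi_{n_1}\in\mathbb F_q$. Draw independent uniform vectors $c_a\in\{-1,1\}^{n_0}$, $a\in\mathbb F_q$. The messages are the polynomials $p$ over $\mathbb F_q$ of degree at most $d$, and

$$v_p=\left(c_{p(\xi_1)},\dots,c_{p(\xi_{n_1})},0,\dots,0\right)\in C .$$

Thus $\|v_p\|^2=\nu$. For large $n$, $k=(d+1)\log_2q\ge10^{-5}\rho^4n$, which is at least $c_1\kappa^2n$ for a suitable rational $c_1>0$.

Let $R_0=\sqrt{(1-\rho^2)\nu}$, and choose $R\in[R_0-\tau,R_0]$ with $O(\ln n)$ digits. Then

$$\nu-(1+\kappa)(R-3\tau)^2\le-(1-\gamma/2)\kappa\nu+8(1+\kappa)\tau\sqrt n,$$

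which gives (5).

Next, it is claimed that, with probability at least $1-1/(q-1)$, every matrix $A$ whose rows are $s$ of the vectors $c_a$ satisfies

$$\|A\|^2\le18n_0+24s\ln q. \tag{6}$$

Choose $\frac14$-nets of the unit spheres of $\mathbb R^s$ and $\mathbb R^{n_0}$, with at most $9^s$ and $9^{n_0}$ points. Then $\|A\|$ is at most twice the maximum of $e^{\mathrm T}Au$ over the nets. By Hoeffding's inequality, each of these numbers exceeds $t$ with probability at most $\exp(-t^2/2)$. For given $s$, the probability that (6) fails for some $A$ is therefore at most

$$q^s\,9^{s+n_0}\exp\left(-\tfrac94n_0-3s\ln q\right)\le q^{-s}.$$

Summing over $s\ge1$ proves the claim. Assume from now on that (6) holds.

For $u\in\mathbb R^{n_0}$, let $W_a(u)=c_a^{\mathrm T}u/\sqrt{n_0}$ if this number is at least $\rho\|u\|/2$, and let $W_a(u)=0$ otherwise. Suppose that $\|u\|=1$ and that $\sigma=\sum_aW_a(u)^2$ has $s$ nonzero terms. Then $s\le4\sigma/\rho^2$, and (6) gives

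$$\sigma\le18+\frac{24s\ln q}{n_0}\le18+\frac\sigma2 .$$

By homogeneity,

$$\sum_aW_a(u)^2\le36\|u\|^2\qquad\text{for all }u. \tag{7}$$

Finally, suppose that $\|y-v_p\|\le R$. Then $y\ne0$, and

$$2y^{\mathrm T}v_p\ge\|y\|^2+\rho^2\nu\ge2\rho\sqrt\nu\,\|y\|.$$

Let $u_1,\dots,u_{n_1}$ be the first $n_1$ blocks of length $n_0$ of $y/\|y\|$. Since $\sum_j\|u_j\|\le\sqrt{n_1}$,

$$\sum_jW_{p(\xi_j)}(u_j)\ge\rho\sqrt{n_1}-\frac\rho2\sum_j\|u_j\|\ge\frac\rho2\sqrt{n_1}.$$

Set $M=\lceil4\sqrt{n_1}/\rho\rceil$, and give the pair $(\xi_j,a)$ the weight $w_{j,a}=\lfloor MW_a(u_j)\rfloor\le M$. These weights depend only on $y$ and are computable exactly in polynomial time. By the last inequality and (7),

$$\sum_jw_{j,p(\xi_j)}\ge\frac{M\rho\sqrt{n_1}}2-n_1\ge\frac{M\rho\sqrt{n_1}}4>6M\sqrt d\ge\Big(d\sum_{j,a}w_{j,a}^2\Big)^{1/2}.$$

Weighted decoding with $t=\lceil M\rho\sqrt{n_1}/4\rceil$ therefore lists $p$ in polynomial time. The decoder is the circuit that runs this algorithm under a fixed polynomial time limit, encodes the messages found, and pads the list. □

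**Theorem 3** *Suppose that Assumption 1 holds, and fix $\eta\in(0,1)$. The following statements hold even if the cluster need only be resolved on code lists of length polynomial in $n$.*

*(a) If $\kappa\ge n^{-1/2+\eta}$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no valid algorithm resolves the cluster in time $S^{O(1)}$.*

*(b) If $\kappa^2n/\ln n\to\infty$ and ETH holds, then there is a $c>0$ such that no valid algorithm resolves the cluster in time $\exp(c\kappa^2n)S^{O(1)}$.*

*(c) There is a $\kappa_0(\eta)$ such that, if $\kappa\ge\kappa_0(\eta)$ is constant and SETH holds, then no valid algorithm resolves the cluster in time $N^{1-\eta}S^{O(1)}$.*

*Proof* For (a) and (b), use Lemma 4 with $\gamma=1/2$, so that (5) implies (3). Given an instance of 3-SAT with $m$ variables, let $n$ be the smallest dimension with $c_1\kappa^2n\ge m$. Then $k\ge m$ and $m=O(n)$, and Lemma 3 applies with $S=n^{O(1)}$. Since $\kappa$ is nonincreasing, minimality of $n$ gives $c_1\kappa^2n\le2m$.

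(a) Here $n=m^{O(1)}$, so 3-SAT would be decided in randomized polynomial time.

(b) Here $\ln n=o(m)$, so 3-SAT would be decided in time $\exp(2cm/c_1+o(m))$. For small $c$, this contradicts ETH.

(c) It may be assumed that $\eta$ is rational. There is a $\delta>0$ such that, for all large $n$, a binary code of length $n$ and rate at least $1-\eta/2$ can be constructed, encoded, and decoded from $\delta n$ errors in polynomial time. Concatenated codes [9] have this property.

Let $Q=2^\ell$ be the largest power of two with $16Q^2\le\delta(1+\kappa)$, and set $D=Q\lceil\sqrt n\rceil$. Map $\ell$ binary codewords $c^{(0)},\dots,c^{(\ell-1)}\in\{0,1\}^n$ to

$$v=D^{-1}\sum_j2^jc^{(j)},$$

which lies in the unit ball. If $\|y-v\|\le R_n$, then rounding $Dy$ to $\{0,\dots,Q-1\}^n$ recovers $Dv$ in all but at most

$$4D^2R_n^2\le\frac{16Q^2n}{1+\kappa}\le\delta n$$

coordinates. Decoding the $\ell$ binary words separately then recovers $v$. This code has radius $R_n$ and satisfies (3).

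Since $\ell\ge\frac12\log_2(\delta(1+\kappa))-3$, it has $k\ge(1-3\eta/4)\log_2N$ message bits once $\kappa$ is large enough. Given an instance of $r$-SAT, choose the smallest $n$ with $(1-3\eta/4)\log_2N\ge m$. By Lemma 3, the instance would be decided in time

$$2^{(1-\eta)m/(1-3\eta/4)}\,m^{O(1)}$$

for every fixed $r$, which contradicts SETH. □

## 3 Discussion of Theorems 1–3

The results are collected in Table 1. In the present notation, the condition $\alpha\le9\lambda/n$ of [23] reads $\kappa\le18/n$.

| Case | Conclusion | Hypothesis |
|---|---|---|
| $\kappa=O((\ln n)/n)$ | polynomially many relaxations suffice | none |
| $\kappa n/\ln n\to\infty$ | time $n^{O(1)}N^{1-\eta}S$ is impossible | SETH |
| $\kappa^2n/\ln n\to\infty$ | time $\exp(c\kappa^2n)S^{O(1)}$ is impossible | ETH |
| $\kappa\ge n^{-1/2+\eta}$ | polynomial time is impossible | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
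| constant $\kappa\ge\kappa_0(\eta)$ | time $N^{1-\eta}S^{O(1)}$ is impossible | SETH |

Table 1: Work needed to certify the minimizer, with $\kappa=2\alpha/\lambda$ and $N=(1+\kappa)^{n/2}$

First, consider algorithms whose work per node is $n^{O(1)}S$. This allows polynomially many passes of interval arithmetic, McCormick propagation or constraint propagation through the code list. By Theorem 2, under its hypotheses they visit at least $N^{1-\eta}$ nodes on some code list for $f_0$, for infinitely many $n$, wherever the boxes are placed. On the other hand, each convex program in Theorem 1 can be solved to the required accuracy from polynomially many function values [11, Sect. 4.3]. Measured in function evaluations, the exponent of $N$ is therefore exact, and polynomial work ends at $\alpha\asymp\lambda(\ln n)/n$.

Second, Theorem 3 covers more expensive bounds, such as linear or semidefinite programs in auxiliary variables. It shows that exponential dependence on $n$ persists for every fixed ratio $\alpha/\lambda>0$, however small. Here the results are not tight for small $\kappa$. Between $(\ln n)/n$ and $\sqrt{(\ln n)/n}$, polynomial algorithms whose cost is at least quadratic in $S$ are not excluded. It is also left open whether $\kappa^2n$ can be replaced by $\kappa n$ in Theorem 3(b).

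Third, the difficulty does not rest on $\alpha$ being hard to verify. Let $\kappa\ge n^{-1/2+\eta}$. In the proof of Lemma 4, take $n_0=n_1=q$ to be the largest power of two not exceeding $\sqrt n$, and let the $c_a$ be the rows of a Hadamard matrix. Then (7) follows from Parseval's identity. This gives a deterministic code that has radius $R$, satisfies (3), and has $n^{\Omega(1)}$ message bits.

Now let $P$ accept only the canonical prime factorization of a given integer, and only if its least prime is below a given threshold. This is a polynomial-time test [2]. Every resulting function is admissible by construction. A polynomial-time algorithm that is valid on this family alone, and certifies its members equal to $f_0$, would factor integers by bisection on the threshold.

## 4 Bounding the convergence order pre-factor K from below

A *bounding scheme* is a deterministic algorithm that receives a code list for $f$, the number $\alpha$ and a box $X\subset C$. It returns a number $LB(X)$, which must satisfy $LB(X)\le\min_Xf$ whenever $f$ is admissible. Following [23], it has second-order convergence with pre-factor $K$ on this code list if

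$$\min_Xf-LB(X)\le Kw(X)^2\qquad\text{for all boxes }X\subset C .$$

By [23, Theorem 2], αBB achieves $K\le\alpha n/4$.

**Theorem 4** *Suppose that Assumption 1 holds, that $\kappa\ge n^{-1/2+\eta}$ for some $\eta>0$, and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\gamma\in(0,1)$ and rational widths $w_n\in(0,2]$ computable in time polynomial in $n$. For every polynomial-time bounding scheme and infinitely many $n$, there is a code list for $f_0$ of length $n^{O(1)}$ on which*

$$LB\left(\left[-\tfrac{w_n}2,\tfrac{w_n}2\right]^n\right)<-(1-\gamma)\frac{\alpha n}4w_n^2. \tag{8}$$

*On these code lists, $K>(1-\gamma)\alpha n/4$.*

*Proof* It may be assumed that $\gamma$ is rational. Carry out the reduction of Theorem 3(a), using Lemma 4 with this $\gamma$. Replace the function (2) by

$$\tilde f(x)=(w_n/2)^2f(2x/w_n).$$

This rescaling fixes $f_0$ and preserves admissibility. In case (b) of Lemma 2, the point $w_nv_z/2$ lies in the box. By (1) and (5), the value of $\tilde f$ there is below the right-hand side of (8), and hence so is the bound returned by the scheme.

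Suppose that, for all large $n$, (8) fails on every code list for $f_0$ produced by the reduction. Let a trial in Lemma 3 pass when (8) fails. All trials then pass for an unsatisfiable formula, whereas each fails with probability at least $1/(16m)$ for a satisfiable one. Thus 3-SAT lies in BPP, a contradiction. □

Note that the box in (8) is centered at the minimizer, as assumed in [23], and may be as small as $w_n=2^{-n}$. The pre-factor exceeds the threshold $9\lambda/4$ by a factor of order $\kappa n$.

It was remarked in [23] that recomputing $\alpha$ on smaller boxes decreases the pre-factor, and αBB becomes exact once convexity is detected (see also [8]). The proof above limits this strategy as well. Since $R<\|v_z\|$, the function $\tilde f$ agrees with $f_0$ near the origin. Any uniform parameter $\alpha(X)$ that is valid on the box therefore satisfies $\tilde f(x)\ge-\alpha(X)\|x\|^2$ there. In case (b) of Lemma 2, this forces $\alpha(X)>(1-\gamma)\alpha$. Under the hypotheses of Theorem 4, every valid polynomial-time rule for updating $\alpha$ must then return such a value on some code lists for $f_0$, although the best value is zero.

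## 5 Conclusion

The cluster problem has been studied for algorithms that know a factorable representation of the objective and a lower bound on its curvature. Under SETH, and for $\alpha/\lambda\gg(\ln n)/n$, the worst-case work in units of function evaluations is $(1+2\alpha/\lambda)^{n/2}$ up to lower-order terms in the exponent. For $\alpha/\lambda\ge n^{-1/2+\eta}$, no polynomial-time relaxation improves the worst-case pre-factor of αBB by a fixed percentage, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard representations are artificial, and tighter relaxations can still help greatly on particular models. A guarantee of such an improvement must, however, use more than factorability, the value of $\alpha$ and quadratic growth at the minimizer.
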